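\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\cone}{\mathsf{cone}}
\newcommand{\psdp}{\phi_{\mathsf{SDP}}}

\title{A short primal analysis of convex semi-infinite programming
algorithms with inexact oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oustry and Cerulli proved that the Cutting-Planes (CP) algorithm for convex
Semi-Infinite Programming (SIP) with a strongly convex objective converges at
rate $O(1/k)$, even if the separation oracle makes a fixed relative error and
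old constraints are dropped or aggregated. Their proof analyzes a Frank--Wolfe
method on the dual problem. We obtain their theorem, under the same hypotheses,
by applying one elementary inequality twice and summing. The bound on the
optimality gap improves slightly, and the bound on the feasibility error
follows in three lines, with constant $4$ in place of $27/4$. The same tools
give a short proof that their Inner-Outer Approximation (IOA) algorithm
converges.
\end{abstract}

\noindent\textbf{Keywords:} Semi-Infinite Programming, Cutting Planes, Inexact
Oracle, Quadratic growth

\section{Introduction}

A Semi-Infinite Programming (SIP) problem imposes a whole parameterized family
of constraints on a finite-dimensional decision vector. Let
$\X\subset\mathbb{R}^m$ and $\Y\subset\mathbb{R}^n$ be non-empty compact sets,
and let $F\colon\mathbb{R}^m\to\mathbb{R}$ and
$G\colon\mathbb{R}^m\times\mathbb{R}^n\to\mathbb{R}$ be continuous. We study
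\begin{equation}\label{eq:SIP}\tag{$\mathsf{SIP}$}
\left\{\begin{array}{rl}
\min\limits_{x\in\X} & F(x)\\
\text{s.t.} & G(x,y)\le 0\quad\forall y\in\Y .
\end{array}\right.
\end{equation}
A point $x\in\X$ is feasible exactly when the value
$\phi(x)=\max_{y\in\Y}G(x,y)$ of the \emph{separation problem} is nonpositive.
The setting throughout is that of Oustry and Cerulli \cite{OC}.

\begin{assumption}\label{as:convex}
Both $\X$ and $F$ are convex, and $G$ has the form $G(x,y)=x^\top a(y)$.
\end{assumption}

The separation problem may be nonconvex, so it is accessed only through a
\emph{$\delta$-oracle}, where $\delta\in[0,1)$. Given $x\in\X$, this oracle
returns a point $\hat y(x)\in\Y$ and a number $\hat v(x)\ge\phi(x)$ with
$\hat v(x)-G(x,\hat y(x))\le\delta|\phi(x)|$. In particular,
\begin{equation}\label{eq:oracle}
G(x,\hat y(x))\ge\phi(x)-\delta|\phi(x)|,
\qquad
\hat v(x)\le\phi(x)+\delta|\phi(x)| .
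\end{equation}

The Cutting-Planes (CP) algorithm \cite{Kelley,BF} alternates between solving a
finite relaxation of \eqref{eq:SIP} and adding a violated constraint. The main
result of \cite{OC} is that, for strongly convex $F$, the optimality gap and
the best feasibility error are $O(1/k)$ after $k$ calls to a $\delta$-oracle,
with explicit constants \cite[Th.~5 and~6]{OC}. This extends the exact-oracle
analysis of \cite{CODL}, and was recently applied to spline smoothing in
\cite{AK}. The only proof of these statements known to us is the original one.
It shows that the dual function has a Lipschitz gradient, identifies CP with a
fully corrective Frank--Wolfe method on a cone \cite{Locatello}, runs an
induction with prescribed step sizes, and adapts an argument by contradiction
from \cite{Jaggi}.

Primal arguments for related methods have a longer history. Rates of order
$1/k$ for cutting-plane methods go back to Levitin and Polyak \cite{LP} and to
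Topkis \cite{Topkis}, who allows inactive cuts to be dropped. The closest
argument to ours is Pang's analysis of a generalized Haugazeau algorithm
\cite[Th.~4.8]{Pang}. It concerns finitely many constraints, a smooth objective
and exact separation, and it uses an assumed metric error bound, an estimate of
the distance to a supporting halfspace, and a recursion involving square roots.
We take from this line of work the classical observation that strong convexity
turns the length of a step into an increase of the objective.

The contribution of this paper is (i) a short proof of the two CP bounds of
\cite{OC}, with better constants, and (ii) a short proof of the convergence
results of \cite{OC} for the Inner-Outer Approximation (IOA) algorithm. For
(i), we use the quadratic growth of the Lagrangian, once at the optimum and
once at the current iterate. No derivative, step size, auxiliary algorithm or
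metric error bound is involved. For (ii), a comparison of each iterate with its
nearest predecessor replaces two subsequence arguments. No result of \cite{OC}
is assumed.

\section{Primal proof of the CP rate with inexact oracle}

Subsection~\ref{sub:lagr} gives the inequality on which the proof rests,
Subsection~\ref{sub:CP} recalls the algorithm, and Subsection~\ref{sub:rate}
proves the two bounds.

\subsection{Quadratic growth of the Lagrangian}\label{sub:lagr}

Let $\M=\{a(y):y\in\Y\}$, a compact set, and let $R=\max_{z\in\M}\|z\|$. We
write $\conv$ and $\cone$ for the convex and conic hulls, with
$\cone(\emptyset)=\{0\}$. The dual function is
$\theta(z)=\min_{x\in\X}\{F(x)+x^\top z\}$.

\begin{assumption}\label{as:strong}
For some $\mu>0$, the objective $F$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}\label{as:slater}
Some $\tilde x\in\X$ satisfies $\tilde x^\top z<0$ for every $z\in\M$. In
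particular, $R>0$.
\end{assumption}

For a compact, possibly empty, set $\cN\subset\conv(\M)$, we call
$(\bar x,\bar z)$ an \emph{optimal pair for $\cN$} if
\[
\bar x\in\arg\min\{F(x):x\in\X,\ x^\top z\le0\ \ \forall z\in\cN\},
\qquad
\bar z\in\arg\max\{\theta(z):z\in\cone(\cN)\}.
\]
The next lemma is the usual multiplier theorem under Slater's condition.

\begin{lemma}\label{lem:mult}
Under Assumptions~\ref{as:convex} and~\ref{as:slater}, every such $\cN$ has an
optimal pair, and every optimal pair satisfies $\theta(\bar z)=F(\bar x)$.
\end{lemma}
\begin{proof}
The standard separation argument is written out in Appendix~\ref{app:mult}.
\end{proof}

If $\bar x$ minimizes a $\sigma$-strongly convex function $f$ over a convex set
$C$, then
\begin{equation}\label{eq:growth}
f(\bar x)+\tfrac\sigma2\|x-\bar x\|^2\le f(x)\qquad\forall x\in C .
\end{equation}
Indeed, for $t\in(0,1)$ we have
$0\le\frac1t\big(f(\bar x+t(x-\bar x))-f(\bar x)\big)
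\le f(x)-f(\bar x)-\frac\sigma2(1-t)\|x-\bar x\|^2$, and we let $t\to0$.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{as:convex}--\ref{as:slater}, every optimal pair
$(\bar x,\bar z)$ satisfies
\begin{equation}\label{eq:key}
F(\bar x)+\tfrac\mu2\|x-\bar x\|^2\le F(x)+x^\top\bar z
\qquad\forall x\in\X .
\end{equation}
\end{lemma}
\begin{proof}
Let $f(x)=F(x)+x^\top\bar z$. Since $\bar x^\top\bar z\le0$, we have
$f(\bar x)\le F(\bar x)=\theta(\bar z)=\min_\X f$. So $\bar x$ minimizes $f$
over $\X$, with value $F(\bar x)$, and \eqref{eq:growth} applies.
\end{proof}

\subsection{The CP algorithm with constraint management}\label{sub:CP}

Alg.~\ref{alg:CP} restates \cite[Alg.~1]{OC}. The point $x^k$ solves the
relaxation of \eqref{eq:SIP} defined by the finite set
$\M^k\subset\conv(\M)$. The dual solution $z^k$ is the sum of the elements of
$\M^k$ weighted by their Lagrange multipliers.

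\begin{algorithm}[ht]
\caption{CP algorithm with a $\delta$-oracle and tolerance $\epsilon\ge0$}
\label{alg:CP}
\begin{algorithmic}[1]
\State $\M^0\gets\emptyset$.
\For{$k=0,1,2,\dots$}
\State Compute an optimal pair $(x^k,z^k)$ for $\M^k$.
\State Query the oracle at $x^k$ and set $\xi^k\gets a(\hat y(x^k))$.
\State Choose any finite $\mathcal B^k\subset\conv(\M^k)$ with
$z^k\in\cone(\mathcal B^k)$, and set
$\M^{k+1}\gets\mathcal B^k\cup\{\xi^k\}$.
\State If $(x^k)^\top\xi^k\le\epsilon$, stop and return $x^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The choice of $\mathcal B^k$ allows one to keep all cuts, to drop the inactive
ones, or to aggregate them. As in the analysis of aggregate bundle methods
\cite{Kiwiel}, all that matters is that the next iterate satisfies the
aggregate cut and the new cut:
\begin{equation}\label{eq:cuts}
(x^{k+1})^\top z^k\le0,\qquad (x^{k+1})^\top\xi^k\le0 .
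\end{equation}

\subsection{Rates for the optimality gap and the feasibility error}
\label{sub:rate}

Let $(x^*,z^*)$ be any optimal pair for $\M$, so that $x^*$ solves
\eqref{eq:SIP} and $z^*$ solves its dual. As in \cite{OC}, set
$\tau=\inf\{t\ge0:z^*\in t\,\conv(\M)\}$. Since $\conv(\M)$ is compact,
$z^*\in\tau\,\conv(\M)$. Hence $\|z^*\|\le\tau R$, and
$x^\top z^*\le\tau\phi(x)$ for all $x$.

The following theorem implies \cite[Th.~5]{OC}, which has $k+2$ in place of
$k+4$.

\begin{theorem}\label{th:gap}
Let Assumptions~\ref{as:convex}--\ref{as:slater} hold. At every iteration
$k\ge0$ executed by Alg.~\ref{alg:CP},
\[
F(x^*)-F(x^k)\le\frac{2R^2\tau^2}{\mu(1-\delta)^2}\,\frac1{k+4}.
\]
\end{theorem}
\begin{proof}
Put $c=\mu(1-\delta)^2/(2R^2)$ and $\Delta_\ell=F(x^*)-F(x^\ell)$. We have
$\Delta_\ell\ge0$ because $x^\ell$ solves a relaxation.

Inequality \eqref{eq:key} for the pair $(x^*,z^*)$ at $x=x^\ell$ reads
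$\Delta_\ell\le(x^\ell)^\top z^*-\frac\mu2\|x^\ell-x^*\|^2$. The term
$(x^\ell)^\top z^*$ is at most $\tau\phi(x^\ell)$. It is also at most
$\tau R\|x^\ell-x^*\|$, because $(x^*)^\top z^*\le0$. Thus
\begin{equation}\label{eq:A}
\Delta_\ell\le\tau\phi(x^\ell),
\qquad
\Delta_0\le\max_{r\ge0}\Big(\tau Rr-\frac\mu2r^2\Big)
=\frac{\tau^2R^2}{2\mu}\le\frac{\tau^2}{4c}.
\end{equation}

For $\ell<k$ the stopping test failed, so $\phi(x^\ell)>0$. By
\eqref{eq:oracle} and the new cut in \eqref{eq:cuts},
\[
(1-\delta)\phi(x^\ell)\le(x^\ell)^\top\xi^\ell
\le(x^\ell-x^{\ell+1})^\top\xi^\ell\le R\|x^{\ell+1}-x^\ell\| .
\]
Inequality \eqref{eq:key} for the pair $(x^\ell,z^\ell)$ at $x=x^{\ell+1}$,
together with the aggregate cut, now gives
\begin{equation}\label{eq:B}
\Delta_\ell-\Delta_{\ell+1}\ge\tfrac\mu2\|x^{\ell+1}-x^\ell\|^2
\ge c\,\phi(x^\ell)^2 .
\end{equation}

We may assume $\Delta_k>0$, so that $\Delta_0\ge\dots\ge\Delta_k>0$. By
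\eqref{eq:A} and \eqref{eq:B},
$\tau^2(\Delta_\ell-\Delta_{\ell+1})\ge c\Delta_\ell^2
\ge c\Delta_\ell\Delta_{\ell+1}$. Therefore
\[
\frac{\tau^2}{\Delta_k}
=\frac{\tau^2}{\Delta_0}
+\sum_{\ell=0}^{k-1}
\frac{\tau^2(\Delta_\ell-\Delta_{\ell+1})}{\Delta_\ell\Delta_{\ell+1}}
\ge 4c+kc . \qedhere
\]
\end{proof}

The next theorem implies \cite[Th.~6]{OC}, in which the constant $4$ is $27/4$
and the minimum also includes $\ell=k$.

\begin{theorem}\label{th:feas}
Let Assumptions~\ref{as:convex}--\ref{as:slater} hold. At every iteration
$k\ge2$ executed by Alg.~\ref{alg:CP},
\[
\min_{0\le\ell<k}\phi(x^\ell)\le\frac{4R^2\tau}{\mu(1-\delta)^2}\,\frac1{k+2}.
\]
\end{theorem}
\begin{proof}
Let $p>0$ be this minimum, and let $j=\lfloor k/2\rfloor$. Summing \eqref{eq:B}
over $j\le\ell<k$ and using Theorem~\ref{th:gap} gives
$(k-j)\,c\,p^2\le\Delta_j\le\tau^2/(c(j+4))$. Since
$4(k-j)(j+4)\ge k(k+7)\ge(k+2)^2$, we get $p\le2\tau/(c(k+2))$.
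\end{proof}

The first inequality of \eqref{eq:A} also appears in \cite{OC}, where it is
derived from the gradient of $\theta$. The first inequality of \eqref{eq:B} is
the counterpart of \cite[Eq.~(4.4)]{Pang}. Both summation devices are standard:
see \cite[Lemma~4.4]{Pang} for telescoping the reciprocals, and \cite{Nesterov}
or \cite[Lemma~3.1]{Zhao} for summing over the second half of the iterations.

\section{Convergence of the IOA algorithm with inexact oracle}

The IOA algorithm \cite{CODL,OC} produces feasible points when the separation
problem is a quadratically constrained quadratic program. In this section
Assumptions~\ref{as:strong} and~\ref{as:slater} are not in force. We write
$\mathbb S_n$ for the symmetric $n\times n$ matrices and
$\langle\cdot,\cdot\rangle$ for the trace inner product.

\begin{assumption}\label{as:qcqp}
We have $G(x,y)=-\frac12y^\top Q(x)y+q(x)^\top y+b(x)$, where
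$Q(x)\in\mathbb S_n$, $q(x)\in\mathbb R^n$ and $b(x)\in\mathbb R$ depend
linearly on $x$. Moreover,
\[
\Y=\{y\in\mathbb R^n:\tfrac12y^\top Q^jy+(q^j)^\top y+b_j\le0,\ 1\le j\le r\}
\]
with $Q^j\in\mathbb S_n$, and $\|y\|\le\rho$ on $\Y$ for a known $\rho$.
\end{assumption}

\subsection{SDP relaxation and the associated inner approximation}

Let $I$ be the identity matrix of order $n+1$, let
$E=\mathsf{diag}(0,\dots,0,1)$, and put
\[
\cQ(x)=\frac12\begin{pmatrix}-Q(x)&q(x)\\q(x)^\top&2b(x)\end{pmatrix},
\qquad
\cQ^j=\frac12\begin{pmatrix}Q^j&q^j\\(q^j)^\top&2b_j\end{pmatrix}.
\]
Given points $x^\ell\in\X$ and bounds $v_\ell\ge\phi(x^\ell)$, consider the
compact sets
\begin{align*}
\mathcal S&=\{Y\succeq0:\ \langle E,Y\rangle=1,\
\langle I,Y\rangle\le1+\rho^2,\
\langle\cQ^j,Y\rangle\le0\text{ for }1\le j\le r\},\\
\mathcal S^k&=\{Y\in\mathcal S:\
\langle\cQ(x^\ell),Y\rangle\le v_\ell\text{ for }1\le\ell<k\}.
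\end{align*}
(Including a cut for $\ell=0$ would change nothing below.) Let $\psdp(x)$ and
$\psdp^k(x)$ be the maxima of $\langle\cQ(x),Y\rangle$ over $\mathcal S$ and
$\mathcal S^k$. These are Semidefinite Programming (SDP) relaxations of the
separation problem: for $y\in\Y$, the matrix $Y=\binom y1\binom y1^{\!\top}$
lies in $\mathcal S^k$ and satisfies $\langle\cQ(x),Y\rangle=G(x,y)$. Hence
\begin{equation}\label{eq:sandwich}
\phi\le\psdp^k\le\psdp,
\qquad
\psdp^k(x^\ell)\le v_\ell\quad(1\le\ell<k).
\end{equation}
As a maximum of linear functions, $\psdp^k$ is convex and $L$-Lipschitz, where
$L=\max\{\langle\cQ(u),Y\rangle:\|u\|\le1,\ Y\in\mathcal S\}$ does not depend
on $k$.

The dual of the program defining $\psdp^k(x)$ is
\begin{equation}\label{eq:DSDP}
\left\{\begin{array}{cl}
\inf\limits_{\lambda,\zeta,\alpha\ge0,\ \beta\in\mathbb R}
&\alpha(1+\rho^2)+\beta+\sum_{\ell=1}^{k-1}\zeta_\ell v_\ell\\
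\text{s.t.}
&\sum_{j=1}^r\lambda_j\cQ^j+\sum_{\ell=1}^{k-1}\zeta_\ell\cQ(x^\ell)
+\alpha I+\beta E\succeq\cQ(x).
\end{array}\right.
\end{equation}
The inner approximation $\mathcal R^k$ is the set of $x$ for which
\eqref{eq:DSDP} has a feasible point of nonpositive value. Two dual
semidefinite programs have the same value if one of them is strictly feasible
\cite[Th.~3.1]{VB}. This holds for \eqref{eq:DSDP}, as one sees by taking
$\lambda,\zeta$ positive and $\alpha$ large. Consequently,
\begin{equation}\label{eq:inner}
\{x:\psdp^k(x)<0\}\subset\mathcal R^k\subset\{x:\psdp^k(x)\le0\}.
\end{equation}
By \eqref{eq:sandwich}, every point of $\X\cap\mathcal R^k$ is feasible in
\eqref{eq:SIP}.

\subsection{The IOA algorithm and its convergence}

Alg.~\ref{alg:IOA} is the main loop of \cite[Alg.~2]{OC}. We omit the
preliminary optimality test, which either ends the run before the first
iteration or has no effect on it.

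\begin{algorithm}[ht]
\caption{IOA algorithm with tolerances $\epsilon_1,\epsilon_2\ge0$ and bounds
$0<\underline\mu\le\overline\mu$}
\label{alg:IOA}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Pick $\mu_k\in[\underline\mu,\overline\mu]$, and let $(x^k,\hat x^k)$
solve
\begin{equation}\label{eq:master}
\left\{\begin{array}{rl}
\min\limits_{x,\hat x\in\X}&F(x)+F(\hat x)+\frac{\mu_k}2\|x-\hat x\|^2\\
\text{s.t.}&G(x,y^\ell)\le0\ \ (0\le\ell<k),\qquad\hat x\in\mathcal R^k .
\end{array}\right.
\end{equation}
\State Query the oracle: $y^k\gets\hat y(x^k)$ and $v_k\gets\hat v(x^k)$.
\State If $G(x^k,y^k)\le\epsilon_1$ and $\|x^k-\hat x^k\|\le\epsilon_2$, stop
and return $(x^k,\hat x^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:limsup}
Under Assumptions~\ref{as:convex} and~\ref{as:qcqp}, every infinite run of
Alg.~\ref{alg:IOA} satisfies $\limsup_k\psdp^k(x^k)\le0$.
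\end{lemma}
\begin{proof}
Let $1\le\ell<k$. Since $G(x^k,y^\ell)\le0$, we have
$G(x^\ell,y^\ell)\le R\|x^k-x^\ell\|$. If $\phi(x^\ell)\ge0$, then
\eqref{eq:oracle} yields $v_\ell\le\frac{1+\delta}{1-\delta}R\|x^k-x^\ell\|$.
If $\phi(x^\ell)<0$, the same bound holds because $v_\ell<0$. By
\eqref{eq:sandwich}, $\psdp^k(x^k)\le v_\ell+L\|x^k-x^\ell\|$. So, for $k\ge2$,
\[
\psdp^k(x^k)\le\Big(L+\frac{1+\delta}{1-\delta}R\Big)d_k,
\qquad d_k:=\min_{1\le\ell<k}\|x^k-x^\ell\| .
\]
For any $\eta>0$, the iterates with $d_k>\eta$ are pairwise more than $\eta$
apart. As $\X$ is compact, there are finitely many of them. Thus $d_k\to0$.
\end{proof}

\begin{assumption}\label{as:slaterSDP}
The objective $F$ has Lipschitz constant $C_F$ on $\X$, and $\psdp(x^S)<0$ for
some $x^S\in\X$.
\end{assumption}

Since $x^S$ is feasible, \eqref{eq:SIP} has an optimal solution $x^*$. Let $D$
be the diameter of $\X$. The two theorems below cover \cite[Th.~14--16]{OC}.

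\begin{theorem}\label{th:IOA}
Under Assumptions~\ref{as:convex}, \ref{as:qcqp} and~\ref{as:slaterSDP}, every
$\hat x^k$ is feasible in \eqref{eq:SIP}, and every infinite run of
Alg.~\ref{alg:IOA} satisfies $\|x^k-\hat x^k\|\to0$ and
$F(\hat x^k)\to F(x^*)$.
\end{theorem}
\begin{proof}
Feasibility holds because $\hat x^k\in\X\cap\mathcal R^k$. Put
$u_k=\|x^k-\hat x^k\|$ and $g_k=F(\hat x^k)-F(x^k)$. The point $x^k$ minimizes
the $\mu_k$-strongly convex function $F+\frac{\mu_k}2\|\cdot-\hat x^k\|^2$ over
a convex set containing every feasible point $x$ of \eqref{eq:SIP}. For such
$x$, expanding the squares in \eqref{eq:growth} gives
$F(x^k)\le F(x)+\mu_k(x^k-\hat x^k)^\top(x-x^k)$. The choices $x=\hat x^k$ and
$x=x^*$ show that, at every executed iteration,
\begin{equation}\label{eq:two}
\mu_ku_k^2\le g_k,\qquad F(x^k)\le F(x^*)+\mu_kDu_k .
\end{equation}

Fix $\omega\in(0,1)$ and let $w^k=(1-\omega)x^k+\omega x^S$. By convexity,
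\eqref{eq:sandwich} and Lemma~\ref{lem:limsup}, for all large $k$,
\[
\psdp^k(w^k)\le(1-\omega)\psdp^k(x^k)+\omega\,\psdp(x^S)<0 .
\]
By \eqref{eq:inner}, the pair $(x^k,w^k)$ is then feasible in
\eqref{eq:master}. Comparing it with $(x^k,\hat x^k)$ gives
\[
g_k\le F(w^k)-F(x^k)+\tfrac{\mu_k}2\|w^k-x^k\|^2
\le C_FD\omega+\tfrac{\overline\mu}2D^2\omega^2 .
\]
Since $\omega$ is arbitrary and $g_k\ge0$, we have $g_k\to0$. By
\eqref{eq:two}, $u_k\to0$ and
$0\le F(\hat x^k)-F(x^*)\le g_k+\overline\mu Du_k\to0$.
\end{proof}

\begin{theorem}\label{th:term}
Let Assumptions~\ref{as:convex}, \ref{as:qcqp} and~\ref{as:slaterSDP} hold. If
$\epsilon_1,\epsilon_2>0$, then Alg.~\ref{alg:IOA} stops. For any tolerances,
if it stops at iteration $K$, then the feasible point $\hat x^K$ satisfies
$F(\hat x^K)\le F(x^*)+\epsilon_2(\mu_KD+C_F)$.
\end{theorem}
\begin{proof}
We have $G(x^k,y^k)\le\psdp^k(x^k)$ by \eqref{eq:sandwich}. With positive
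tolerances, an infinite run would therefore pass the stopping test for large
$k$, by Lemma~\ref{lem:limsup} and Theorem~\ref{th:IOA}, which is impossible.
The bound follows from $F(\hat x^K)\le F(x^K)+C_Fu_K$, from \eqref{eq:two}, and
from $u_K\le\epsilon_2$.
\end{proof}

Moving $x^k$ toward a Slater point is an idea of the original proof, as is the
second inequality of \eqref{eq:two}; see \cite[Lemma~12 and Th.~14]{OC}. The
compactness argument in Lemma~\ref{lem:limsup} is the classical one for cutting
planes \cite{Kelley}, applied here directly to $\psdp^k$.

\section{Conclusion}

Both $O(1/k)$ bounds for the CP algorithm follow from the quadratic growth of
the Lagrangian. At the optimum, it bounds the optimality gap by a multiple of
the constraint violation. At the current iterate, it shows that the gap falls
by a multiple of the squared violation. This recovers the theorems of Oustry
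and Cerulli for every $\delta\in[0,1)$ and every admissible way of managing the
constraints. Quadratic growth and the same estimate on a cut also give the
convergence of the IOA algorithm.

\appendix
\section{Proof of Lemma~\ref{lem:mult}}\label{app:mult}

Let $P=\{p\in\mathbb R^m:p^\top z\le0\ \ \forall z\in\cN\}$. The compact set
$\X\cap P$ contains $\tilde x$, so $F$ has a minimizer $\bar x$ on it. Every
$z\in\cone(\cN)$ satisfies $\theta(z)\le F(\bar x)+\bar x^\top z\le F(\bar x)$.
It therefore suffices to find one with $\theta(z)\ge F(\bar x)$.

A compact convex set that avoids the origin generates a closed cone
\cite[Cor.~9.6.1]{Rock}, and a closed convex cone equals its bipolar
\cite[Th.~14.1]{Rock}. By Assumption~\ref{as:slater}, $0\notin\conv(\cN)$.
Hence $\cone(\cN)=\{z:p^\top z\le0\ \ \forall p\in P\}$, which also holds when
$\cN$ is empty.

The non-empty convex sets $\{(x,t):x\in\X,\ t\ge F(x)\}$ and
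$P\times(-\infty,F(\bar x))$ are disjoint, so a hyperplane separates them
\cite[Th.~11.3]{Rock}. Thus some $(z,s)\ne0$ satisfies
\[
x^\top z+sF(x)\ge p^\top z+st
\qquad\text{for all }x\in\X,\ p\in P,\ t<F(\bar x).
\]
Letting $t\to-\infty$ shows that $s\ge0$. Scaling $p$ shows that
$p^\top z\le0$ on $P$, so $z\in\cone(\cN)$. Taking $p=0$ and $t\to F(\bar x)$
gives $x^\top z+sF(x)\ge sF(\bar x)$ on $\X$. If $s=0$, then $z$ is a nonzero
element of $\cone(\cN)$ with $\tilde x^\top z\ge0$, contrary to
Assumption~\ref{as:slater}. So $s>0$ and $\theta(z/s)\ge F(\bar x)$. \qed

\end{document}
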